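# FITTING GENERIC TARGETS FROM ARBITRARILY SMALL WEIGHTS: GRADIENT METHOD WITH PENALTY FOR WIDE DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch gradient method for a Double Parallel Feedforward Neural Network (DPFNN) with $m$ hidden nodes, a linear output node, and a quadratic penalty of any fixed strength on the hidden-to-output weights. The initial weights are uniform on $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le 3/\sqrt m$, and the learning rate is a constant of order at most $1/m$. For the sigmoid $t(1+|t|^3)^{-1/3}$, any distinct inputs with a bias component, almost every target vector and any $\delta>0$, we prove that sufficiently wide networks reach training error at most $\delta$ with high probability. The required width is not explicit, but it does not depend on $\varepsilon$. Nothing is assumed about the weight sequence. For $\tanh$, the same holds with $\delta$ plus the error of the best cubic polynomial. An example with six samples shows that without the direct connection the same method can fail at every width.

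**Key Words.** Double parallel feedforward neural network, gradient method, penalty, small initial weights, global optimality.

## 1. Introduction

A DPFNN adds a trained linear map from the input to the output of a feedforward network. Wang, Wu, Li and Li [15] proved that the gradient method for DPFNN decreases the error and drives its gradient to zero, provided that the hidden-to-output weights stay bounded. Their experiments start from small random weights and favor DPFNN over the common network. Their theorem does not say how small the final error is, and it makes no essential use of the direct connection. We ask whether this connection enables the gradient method to fit the data.

Small initial weights are the difficult case. Lazy training arguments [5] require the initial scale to be large enough for the given width. The mean-field theorems in [4, 12] fix the initial distribution, let the width tend to infinity, and assume that the limiting flow converges. The last assumption is avoided in [3] for linearly independent inputs. At fixed width and vanishing scale, ReLU networks fit orthogonal inputs [2, 14], but they can fail on three samples at every width [1]. With a direct connection, stochastic gradient descent competes with the best *linear* predictor [13]. It is shown in [17] that such a connection removes the spurious minima with nonnegative output weights in a planar teacher–student problem.

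We use a penalty to bound the hidden-to-output weights, a familiar device (cf. [16]), and leave all other weights free. For two sigmoids and almost all targets, we prove that a single width and a single learning rate work for all initial scales between zero and the order $m^{-1/2}$ recommended in [8]. For an algebraic sigmoid, the error becomes arbitrarily small on any distinct inputs with a bias component. For $\tanh$, it does so on up to $\binom{p+2}{3}$ generic inputs, where $p$ counts the input nodes including the bias. We know of no earlier guarantee of this kind that is uniform as the scale tends to zero and allows arbitrary inputs.

The mechanism is as follows. The linear part of the force on a small hidden node equals the gradient with respect to the direct weights, so it is square summable. The penalty makes this force act only through its square. Small nodes therefore remain spread out instead of aligning. On a long plateau of the error, so many of them would grow that they would use up more error than is available.

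The picture of small nodes growing one after another is developed in [9], where a general proof is left open. Our invariant cone is related to the escape regions of [4, 12], and Lemma 5.2 is in the spirit of the Sard-type theorems in [7, 10]. The main obstacle is that a growing node may itself trigger a change of the residual that stops it. We overcome this by bounding the number of such changes and taking a union bound over all possible residual histories.

Section 2 describes the network and the algorithm, and Section 3 states the results. Section 4 treats three examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Double Parallel Feedforward Neural Networks

The network has $p$ input nodes, $m$ hidden nodes and one output node, which is linear as in Example 2 of [15]. Its weights are $W=(u,v_1,\dots,v_m,w)$, with $u,v_i\in\mathbb R^p$ and $w\in\mathbb R^m$. Its output is

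$$y=u\cdot x+\sum_{i=1}^m w_i\,g(v_i\cdot x).\tag{1}$$

Biases are obtained by fixing the last component of $x$ at $-1$.

Given samples $\{x^j,O^j\}_{j=1}^J$, let $X$ be the matrix with rows $x^j$, and let $O=(O^j)\in\mathbb R^J$. Scalar functions act on vectors componentwise, and $|\cdot|$ is the Euclidean or operator norm. Put $\Phi(v)=g(Xv)$. The residual is

$$r=Xu+\sum_{i=1}^m w_i\Phi(v_i)-O.\tag{2}$$

For a fixed $\lambda>0$, the error and the penalized error are

$$E(W)=\tfrac12|r|^2,\qquad L(W)=E(W)+\tfrac\lambda2|w|^2.\tag{3}$$

Write $h_r(v)=r\cdot\Phi(v)$. The gradient method $W^{n+1}=W^n-\eta\nabla L(W^n)$ reads

$$\begin{aligned}u^{n+1}&=u^n-\eta X^Tr^n,\\ v_i^{n+1}&=v_i^n-\eta w_i^n\nabla h_{r^n}(v_i^n),\\ w_i^{n+1}&=(1-\eta\lambda)w_i^n-\eta h_{r^n}(v_i^n).\end{aligned}\tag{4}$$

## 3. Main Results

Our assumptions concern only choices made before training.

**(A1)** Either $g(t)=\tanh t$ and $d=3$, or $g(t)=t(1+|t|^3)^{-1/3}$ and $d=4$.

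**(A2)** The entries of $W^0$ are independent and uniform on $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le3/\sqrt m$.

**(A3)** $0<\eta\le\eta_0/m$, where $\eta_0$ is a sufficiently small constant depending only on the samples, $g$ and $\lambda$.

In both cases of (A1), the leading term of $g(t)-t$ at zero is $\sigma(t)=-\frac13t|t|^{d-1}$. Set $q=2d-2$ and

$$\mathcal H=\operatorname{span}\{Xv,\ \sigma(Xv):v\in\mathbb R^p\},\qquad E^*=\tfrac12\operatorname{dist}(O,\mathcal H)^2.\tag{5}$$

Let $E_{\rm lin}=\min_u\frac12|Xu-O|^2$.

**Theorem 3.1.** *Let (A1)–(A3) hold. Then $\{w^n\}$ is bounded, and*

$$L(W^{n+1})\le L(W^n),\qquad \lim_{n\to\infty}\nabla L(W^n)=0.\tag{6}$$

*There are $\tau_-,C>0$, independent of $m,\varepsilon,\eta$, such that*

$$E(W^n)\ge E_{\rm lin}-C\varepsilon^2\quad\text{whenever } n\eta\le\tau_-\varepsilon^{-q}.\tag{7}$$

*Moreover, there is a Lebesgue null set $\mathcal N\subset\mathbb R^J$, depending only on $X,g,\lambda$ and empty if $\operatorname{rank}X=J-1$, with the following properties. If $O\notin\mathcal N$, then*

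$$\lim_{n\to\infty}r^n\ \text{ exists}.\tag{8}$$

*If $O\notin\mathcal N$ and $\delta>0$, there are $m_0$ and $\tau_+$, depending only on the samples, $g$, $\lambda$ and $\delta$, such that for every $m\ge m_0$, with probability at least $1-\exp(-m^{0.9})$,*

$$E(W^n)\le L(W^n)\le E^*+\delta\quad\text{whenever } n\eta\ge\tau_+\varepsilon^{-q}.\tag{9}$$

Statement (6) is standard, and the main assertion is (9). By (7), its time scale is optimal as $\varepsilon\to0$ whenever $E^*+\delta<E_{\rm lin}$.

**Corollary 3.2.** *Let the inputs be distinct, with last component $-1$.*

(i) *If $g(t)=t(1+|t|^3)^{-1/3}$, then $E^*=0$.*

(ii) *If $g=\tanh$, then $E^*$ is the error of the best polynomial of degree at most three. It is zero for almost all inputs when $J\le\binom{p+2}{3}$.*

*When $E^*=0$, (9) places both $E$ and $L$ within $\delta$ of their global infima.*

## 4. Examples

The following examples are treated analytically.

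### 4.1. Example 1: XOR problem

The inputs $(\pm1,\pm1,-1)$ have rank $3=J-1$, so $\mathcal N$ is empty. Quadratic polynomials interpolate any values on them. Hence (9) holds with $E^*=0$ for both activation functions.

### 4.2. Example 2: An approximation problem

The second experiment of [15] uses 100 random points of an interval and targets with Gaussian noise. Here $p=2$ and $J=100$. Almost surely the inputs are distinct and $O\notin\mathcal N$. For the algebraic sigmoid, (9) then holds with $E^*=0$.

### 4.3. Example 3: Comparison with the common network

The common network has output $u_0+\sum_iw_ig(v_i\cdot x)$, with a trained and unpenalized bias $u_0$. We give it the same penalty, initialization and algorithm. The samples in Table 1 adapt the three-point ReLU example of [1].

**Table 1.** Six samples with $p=5$.

| input | target | input | target |
|---|---|---|---|
| $x^1=(1,-1,0,0,-1)$ | $3$ | $x^4=(-1,0,1,0,-1)$ | $-2$ |
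| $x^2=(1,0,0,0,-1)$ | $0$ | $x^5=(-1,0,0,1,-1)$ | $-2$ |
| $x^3=(1,1,0,0,-1)$ | $3$ | $x^6=(-1,0,-1,-1,-1)$ | $-2$ |

The only linear relation among the inputs is $x^1-2x^2+x^3=0$, and the square of the second coordinate violates it. Thus $\mathcal N$ is empty and $E^*=0$ for both activation functions. A wide DPFNN therefore fits these samples to any prescribed accuracy, however small $\varepsilon$ is.

**Proposition 4.1.** *Train the common network on Table 1 under (A1)–(A3). For every fixed $m\ge1$ and $\eta$,*

$$\lim_{\varepsilon\to0}\ \mathbb P\big(E(W^n)\ge3\text{ for all large }n\big)=1.\tag{10}$$

## 5. Conclusions

With a penalty on the hidden-to-output weights, a wide DPFNN reaches error at most $E^*+\delta$ for almost all targets, uniformly over small initial scales. The direct connection is needed for this conclusion.

The threshold $m_0$ comes from compactness, and we have no explicit bound for it. The set $\mathcal N$ might contain particular targets, such as 4-bit parity. We do not determine when $\tanh$ improves on the cubic fit. The case $\lambda=0$, a sigmoid output node and generalization are not addressed.

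## Appendix

Seven lemmas come first, followed by the proofs of the stated results.

Constants $C$ do not depend on $m,\varepsilon,\eta,n$ or the initial weights. Step $n$ takes place at *time* $n\eta$. For a sequence on a given range of steps, put

$$\|f\|^2=\eta\sum_n|f^n|^2,\qquad \|f\|_1=\eta\sum_n|f^n|.$$

We write $L^n=L(W^n)$, $D^n=\nabla L(W^n)$, $b^n=X^Tr^n$ and $T_r(v)=r\cdot\sigma(Xv)$.

Both activation functions are odd, concave on $[0,\infty)$, and tend to $1$ at $+\infty$. They satisfy $0<g'\le1$ and $g'(t)\le C(1+|t|)^{-4}$, and $g''$ is bounded and Lipschitz. Since $m\varepsilon^2\le9$, there is a constant $L_0$ with $L^0\le L_0$. We take $\eta_0\lambda\le1$.

**Lemma 5.1.** *If $L^0\le L_0$ and (A3) holds, then*

$$L(W^n-t\eta D^n)\le L^n-\tfrac12t\eta|D^n|^2\qquad(0\le t\le1),\tag{11}$$

$$\eta^{-1}\sum_{n\ge n_0}|r^{n+1}-r^n|^2\le2|D^{n_0}|^2+C\qquad(n_0\ge0).\tag{12}$$

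*Proof.* Let $A=\partial r/\partial W$. Where $|w|\le C$, we have $|A|\le C\sqrt m$. There $A$ is also $C$-Lipschitz, because second derivatives of $r$ do not couple different nodes.

If $L^n\le L_0$, then $|D^n|\le C\sqrt m$, and the step has length at most $C\eta_0/\sqrt m$. Along it, $w$ and $r$ are bounded and $|\nabla^2L|\le Cm$. Taylor's formula and induction give (11). In particular $\|D\|^2\le2L_0$.

With $A$ evaluated at $W^n$, the same bounds give

$$r^{n+1}-r^n=-\eta AD^n+O(\eta^2|D^n|^2),\qquad D^{n+1}=(I-\eta A^TA)D^n+O(\eta|D^n|).$$

Since $\eta|A|^2\le1$, the second relation implies

$$\eta|AD^n|^2\le|D^n|^2-|D^{n+1}|^2+C\eta|D^n|^2.$$

Insert this into the square of the first relation and sum. □

Call a network of width $m$ *calm* if $|\nabla L|\le m^{-0.7}$. A *limit state* is a limit $(r,\ell)$ of the pairs $(r(W_k),L(W_k))$ along calm networks whose widths tend to infinity. The target $O$ is *regular* if different limit states have different values of $\ell$. Let $\mathcal N$ be the set of targets that are not regular.

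**Lemma 5.2.** (a) *Every limit state satisfies $X^Tr=0$ and $2\ell=-O\cdot r$. If $\ell>E^*$, then $T_r\not\equiv0$.*

(b) *The set $\mathcal N$ is null. It is empty if $\operatorname{rank}X=J-1$.*

*Proof.* (a) Take networks as in the definition, with residuals $r_k$, and omit $k$ from their widths and weights. We may project $u$ onto the row space of $X$, so that $|u|\le C\sqrt m$. Put $h_i=h_{r_k}(v_i)$. Calmness gives $X^Tr_k\to0$ and

$$|u||X^Tr_k|+\sum_i|h_i+\lambda w_i|+\sum_i|w_i||\nabla h_{r_k}(v_i)|\le Cm^{-0.2}.\tag{13}$$

Multiplying (2) by $r_k$ now yields $2\ell=-O\cdot r$. If $T_r\equiv0$, then $r\perp\mathcal H$. Hence $2\ell\le|r|\sqrt{2E^*}\le2\sqrt{\ell E^*}$, and so $\ell\le E^*$.

(b) Suppose that $\ker X^T$ is a line. By (a), $\ell$ determines $r$ unless $O$ is orthogonal to this line. In that case $\ell=0$ and $r=0$. This proves the second claim.

For the first claim, we use the real field with all power functions, which is o-minimal and polynomially bounded [11]. The maps $\Phi$ and $\nabla h_r$ are definable in it. For $\tanh$ this is understood in the coordinates $e^v$, with the exponential taken componentwise. We need the following facts [6, 11]:

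- Definable choice and $C^2$ cell decomposition hold.
- A definable set with empty interior is null.
- A definable $C^1$ function has finitely many critical values.
- For definable $f(t,\theta)$ there are finitely many exponents $a$ such that, for each $t$, either $f=0$ for small $\theta>0$, or one of the functions $\theta^{-a}f$ has a finite nonzero limit as $\theta\downarrow0$.

Consequently, on a subinterval in $t$ and for small $\theta$, either $f\equiv0$, or $f=\theta^af_1$, where $f_1$ is $C^2$, is convex or concave in $t$, and tends to a nonvanishing $C^1$ function of $t$. By convexity or concavity, $\partial_t$ commutes with this limit. Also $\theta\partial_\theta f_1$ has a limit, which must be zero. Thus, for each such $t$,

$$\partial_tf=O(|f|),\qquad\theta\partial_\theta f=(a+o(1))f.\tag{14}$$

If $f$ itself has a finite limit, then $\theta\partial_\theta f\to0$ and $\partial_t$ commutes with the limit.

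*Step 1: reduction to boundedly many nodes.* Let $\chi(t)=1$ for $\tanh$ and $\chi(t)=1+|t|$ for the algebraic sigmoid. The function

$$N_r(v)=\sup\{|\nabla h_r(v)\cdot e|:\ |e\cdot x^j|\le\chi(v\cdot x^j)\text{ for all }j\}$$

is definable and is at most $C|r|$. For $M\ge1$, project $e$ onto the span of those $x^j$ with $|v\cdot x^j|\le M$. The projection has norm at most $CM$, and the decay of $g'$ controls the remaining indices. Hence

$$N_r(v)\le CM|\nabla h_r(v)|+CM^{-3}|r|.$$

For the networks in (a), the choice $M=m^{0.18}$ and (13) give $\sum_i|h_i|N_{r_k}(v_i)\to0$.

Let $Z$ be the set of limits of $h_r(v)$ along sequences with $\nabla h_r(v)\to0$. This set is finite. Indeed, pass to a subsequence on which every $v\cdot x^j$ converges in $[-\infty,\infty]$, and let $S$ index the finite limits. These limits equal $\bar v\cdot x^j$ for some $\bar v$, and $\bar v$ is a critical point of $\sum_{j\in S}r_jg(v\cdot x^j)$. The limit of $h_r$ is the corresponding critical value plus $\sum_{j\notin S}\pm r_j$.

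Choose $\theta_0>0$ with $Z\cap[-\theta_0,\theta_0]\subset\{0\}$, and fix $\theta\in(0,\theta_0)$. By (13), nodes with $|h_i|>\theta$ have $\nabla h_r(v_i)\to0$. For large $k$ they therefore satisfy $|h_i|>\theta_0$. There are at most $C/\theta_0^2$ of them, since $\sum_ih_i^2\le C$. By Carathéodory's theorem, the sum of the vectors $(h_i\Phi(v_i),|h_i|N_{r_k}(v_i))$ over the other nodes is a nonnegative combination of $J+1$ of its terms.

Let $\Gamma_N(\theta)$ consist of the pairs $(O,r)$ for which there are $u,v_1,\dots,v_N$ and $\mu_1,\dots,\mu_N\ge0$ satisfying, with $h_l=h_r(v_l)$,

$$\begin{gathered}O+r=Xu-\lambda^{-1}\sum_l\mu_lh_l\Phi(v_l),\\ |u||X^Tr|+\sum_l\mu_l|h_l|N_r(v_l)\le\theta,\\ \mu_l=1\ \text{ or }\ |h_l|\le\theta\quad\text{for each }l.\end{gathered}\tag{15}$$

Replacing every $w_i$ by $-h_i/\lambda$ changes (2) by $o(1)$, which we absorb into $O$. So for every limit state there is an $N$ such that $(O,r)$ belongs to the definable set $\Lambda_N=\bigcap_{\theta>0}\overline{\Gamma_N(\theta)}$. These sets increase with $N$.

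*Step 2: an identity along curves.* Let $(O(t),r(t))$ be a definable $C^1$ curve in $\Lambda_N$, and put $\ell(t)=-\frac12O(t)\cdot r(t)$. We claim that

$$\frac{d\ell}{dt}=-r\cdot\frac{dO}{dt}.\tag{16}$$

By continuity, it suffices to prove this on some subinterval of each interval.

Choose, definably in $(t,\theta)$, a solution of (15) whose pair $(O,r)$ is within $\theta$ of $(O(t),r(t))$. On a subinterval, (14) applies to all scalar functions below, and the indices split into a fixed set $S_1$ with $\mu_l=1$ and a fixed set $S_2$ with $|h_l|\le\theta$.

Let a prime denote either $\partial_t$ or $\theta\partial_\theta$. Then $(X^Tr)'=O(|X^Tr|)$ and $v_l'\cdot x^j=O(\chi(v_l\cdot x^j))$. For $\tanh$, the latter follows by applying (14) to $e^{v_l\cdot x^j}$. Multiply the first line of (15) by $r'$ and use $\Phi(v_l)\cdot r'=h_l'-\nabla h_r(v_l)\cdot v_l'$. The second line of (15) gives

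$$(O+r)\cdot r'+\lambda^{-1}\sum_l\mu_lh_lh_l'\longrightarrow0\qquad(\theta\downarrow0).\tag{17}$$

First take the prime to be $\theta\partial_\theta$. Then $r'\to0$, and $h_l'\to0$ for $l\in S_1$. For $l\in S_2$, either $h_l\equiv0$ or its exponent is at least $1$, so $h_lh_l'\ge h_l^2/2$ eventually. Hence $\sum_{S_2}\mu_lh_l^2\to0$. Multiplying the first line of (15) by $r$, we obtain

$$2\ell(t)=\lim_{\theta\downarrow0}\Big(|r|^2+\lambda^{-1}\sum_{S_1}h_l^2\Big).$$

Now take the prime to be $\partial_t$. By (14), the terms from $S_2$ vanish in the limit. Thus (17) becomes $O\cdot dr/dt+d\ell/dt=0$. Together with $2\ell=-O\cdot r$, this proves (16).

*Step 3: conclusion.* Consider the targets $O$ admitting $r_1\ne r_2$ with $(O,r_1),(O,r_2)\in\Lambda_N$ and $O\cdot r_1=O\cdot r_2$. They form a definable set. If it had an interior point, we could choose $r_1,r_2$ as definable $C^1$ functions on a ball, with a common value $\ell(O)$. Then (16) would give $r_1=-\nabla\ell=r_2$. So this set is null, and the union of these sets over $N$ contains $\mathcal N$. □

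**Lemma 5.3.** *Let nonnegative sequences satisfy $\|f\|\le M$ and, with $\bar\xi^n=\max_{k\le n}\xi^k$,*

$$\begin{aligned}\pi^{n+1}&\le(1-\eta\lambda)\pi^n+\eta(f^n\bar\xi^n+e_1^n),\\ \xi^{n+1}&\le\xi^n+\eta\big(f^n\pi^n+(f^n)^2\bar\xi^n+e_2^n\big).\end{aligned}$$

*Put $e_0=\xi^0+\pi^0+\|e_1\|+\|e_2\|_1$. Then $\sup\xi+\sup\pi+\|\pi\|\le C(M,\lambda)e_0$, whatever the number of steps.*

*Proof.* Take norms over the steps before $n$. Young's convolution inequality gives $\pi^n+\|\pi\|\le C(e_0+\|f\bar\xi\|)$. Summing the second inequality and using Cauchy–Schwarz gives $\bar\xi^n\le C(e_0+\|f\bar\xi\|)$. Square this and apply the discrete Gronwall inequality. □

We now regard one hidden node as driven by a prescribed sequence $(r^n)$. Call the sequence *admissible* if $|r^n|^2\le2L_0$ and $\|b\|^2\le2L_0$. The actual residuals are admissible, because $b^n$ is the $u$-component of $D^n$. This is the essential use of the direct connection.

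At *scale* $s\in(0,3]$, write $(v_i,w_i)=s(z,\omega)$ and set

$$c^n=(b^n,s^{d-1}r^n),\qquad F_s(z)=\big(z,\ s^{-d}(\Phi(sz)-sXz)\big).$$

We call $c$ the *control*. The iteration (4) becomes

$$\omega^{n+1}=(1-\eta\lambda)\omega^n-\eta\,c^n\cdot F_s(z^n),\qquad z^{n+1}=z^n-\eta\,\omega^nDF_s(z^n)^Tc^n.\tag{18}$$

As $s\to0$, $F_s$ tends to $F_0(z)=(z,\sigma(Xz))$ in $C^2$ on bounded sets.

The control $(b,0)$ gives the *linear iteration*. By Lemma 5.3, its solutions are bounded by $C(|z^0|+|\omega^0|)$. Fix $R\ge4$ exceeding this bound by $1$ for $|z^0|\le3\sqrt p$ and $|\omega^0|\le1$. Multiply every $F_s$ by one smooth, compactly supported function equal to $1$ on $|z|\le R$. The resulting maps have uniformly bounded $C^2$ norms. All solutions that we identify with actual nodes will stay in $|z|\le R$.

Suppose that $\|c\|$ and $|\omega^0|$ are bounded. Young's inequality gives $\sup|\omega|+\|\omega\|\le C$. Let $(\tilde z,\tilde\omega)$, with $\|\tilde\omega\|\le C$, satisfy the two equations (18) up to defects $\eta e_1^n$ and $\eta e_2^n$. Subtract, and apply Lemma 5.3 with $f=C(|c|+|\tilde\omega|)$. This gives

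$$\begin{aligned}&\sup|z-\tilde z|+\sup|\omega-\tilde\omega|+\|\omega-\tilde\omega\|\\&\qquad\le C\big(|z^0-\tilde z^0|+|\omega^0-\tilde\omega^0|+\|e_1\|+\|e_2\|_1\big).\end{aligned}\tag{19}$$

**Lemma 5.4.** *Let the residual sequence be admissible.*

(a) *Solutions of the linear iteration with $\omega^0=0$ satisfy $|z^n|^2\ge(\omega^n)^2+\frac12|z^0|^2$.*

(b) *Let $\theta_1>0$ be a small enough constant, $|z^0|\le3\sqrt p$ and $|\omega^0|\le1$. Up to time $2\theta_1s^{-q}$, the solution of (18) stays within $C\sqrt{\theta_1}\le1$ of the linear solution, and it is $C$-Lipschitz in its initial value.*

*Proof.* Expanding the squares shows that one linear step decreases $|z|^2-\omega^2$ by at most

$$-\eta\lambda\omega^2+2\eta^2\lambda\,\omega\,b\cdot z+\eta^2(b\cdot z)^2\le2\eta^2(b\cdot z)^2.$$

The total decrease is at most $C\eta|z^0|^2$, which proves (a) for small $\eta_0$. Part (b) follows from (19), since $\|s^{d-1}r\|^2\le4L_0\theta_1$ on this range. □

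Split a range of steps into consecutive blocks. The *frozen iteration* is (18) with $F_s$ and $DF_s$ evaluated, throughout each block, at the value of $z$ at the start of that block. Over one block it has the form

$$(z,\omega)\mapsto\big(z-DF_s(z)^T(\omega a_2-A_3F_s(z)),\ \ a_0\omega-a_1\cdot F_s(z)\big).$$

The scalar $a_0$, the vectors $a_1,a_2$ and the matrix $A_3$ depend only on the control in the block. By Young's inequality they are bounded when its norm is bounded. We call them the *signature* of the block.

**Lemma 5.5.** *Let two controls of bounded norm each be split into $B$ blocks, with $\|c\|^2\le\Delta$ on every block. Suppose that corresponding signatures differ by at most $\Delta'$. Then the two solutions of (18) from a common point with $|\omega^0|\le3$ end within $C(\Delta+B\Delta')$ of each other.*

*Proof.* A frozen solution also satisfies $\sup|\tilde\omega|+\|\tilde\omega\|\le C$. Let $\beta_k$ be the norm of $\tilde\omega$ on block $k$. Within this block, $\tilde z$ moves by at most $C\sqrt\Delta\,\beta_k$. Its defects in (18) therefore satisfy

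$$\|e_1\|^2\le C\Delta^2\sum_k\beta_k^2\le C\Delta^2,\qquad\|e_2\|_1\le C\Delta\sum_k\beta_k^2\le C\Delta.$$

By (19), freezing changes the endpoint by at most $C\Delta$.

Since Lemma 5.3 allows the running maximum $\bar\xi$, it also shows that frozen solutions are $C$-Lipschitz in their initial values. Replace the blocks of one control by those of the other, one at a time. The intermediate controls have bounded norms, so each replacement changes the frozen endpoint by at most $C\Delta'$. □

Fix $r_*$ with $|r_*|^2\le2L_0$ and $T=T_{r_*}\not\equiv0$. The function $P=T^2/(2\lambda)$ is $C^2$ and homogeneous of degree $q+2$. Let $P_*>0$ be its maximum on the unit sphere. Set

$$Q=2^q,\qquad\nu=q(q+2)P_*,\qquad\tau_0=(1-Q^{-1})/\nu,\qquad\rho(z)=|z|^{-q}-1.$$

For $\theta>0$, define

$$\begin{aligned}U&=\{z\ne0:P(z/|z|)\ge(1-\theta)P_*\},\\ \mathcal B&=\{(z,\omega):z\in U,\ |\rho(z)|\le2\theta,\ |\omega|\le3\}.\end{aligned}$$

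A *phase at scale $s$* is a run of $\lfloor\tau_0s^{-q}/\eta\rfloor$ steps. It is *steady* if $\|c-(0,s^{d-1}r_*)\|\le\kappa$ on it, with $\kappa$ as in the next lemma. Its map $\Psi$ sends the initial state at scale $s$ to the final state at scale $2s$.

**Lemma 5.6.** *There are small $\theta,\kappa,s_0>0$ with the following property. Consider a steady phase of an admissible sequence, with $s\le s_0$ and $\eta\le\kappa$. For every $(z,\omega)$ within distance $\kappa$ of $\mathcal B$, the solution stays in $|z|\le3$, we have $|D\Psi|\le Q^{1.01}$, and $(z',\omega')=\Psi(z,\omega)$ satisfies*

$$z'\in U,\qquad\tfrac34\le|z'|\le\tfrac54,\qquad|\omega'|\le\tfrac12,\qquad|\rho(z')-Q\rho(z)|\le Q\theta.\tag{20}$$

*Proof.* *Step 1: the limiting flow.* Consider $\dot{\bar z}=\nabla P(\bar z)$. Along it, $P(\bar z/|\bar z|)$ increases, strictly so away from the critical points of $P$ on the sphere. There are finitely many critical values, so for small $\theta$ the flow sends $U$ into its interior. Also

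$$\tfrac{d}{dt}\rho(\bar z)=-q(q+2)P(\bar z/|\bar z|)\in[-\nu,-(1-\theta)\nu]\quad\text{on }U.$$

Starting from $z\in U$ with $|\rho(z)|\le2\theta$, we get

$$0\le\rho(\bar z(\tau_0)/2)-Q\rho(z)\le(Q-1)\theta,\qquad|\bar z(\tau_0)|=2+O(\theta).$$

Let $\mu(S)$ be the positive part of the largest eigenvalue of a symmetric matrix $S$. At a maximizer of $P$ on the sphere, $\nabla^2P$ has radial eigenvalue $(q+1)(q+2)P_*$, and its other eigenvalues are at most $(q+2)P_*$. By continuity and homogeneity, for small $\theta$,

$$\mu(\nabla^2P(\bar z))\le(q+1.01)\tfrac{d}{dt}\log|\bar z|\quad\text{on }U.$$

Consequently

$$\int_0^{\tau_0}\mu(\nabla^2P(\bar z))\,dt<(q+1.02)\log2.\tag{21}$$

Fix such a $\theta$. The conditions on $z'$ in (20) hold for $z'=\bar z(\tau_0)/2$ with a positive margin. They and (21) therefore persist near $\mathcal B$.

*Step 2: comparison.* Below, $o(1)$ is uniform as $\kappa,s_0\to0$. Put $\alpha=s^{d-1}$ and

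$$\tilde z^n=\bar z(n\eta\alpha^2),\qquad\tilde\omega^n=(1-\eta\lambda)^n\omega-\alpha T(\tilde z^n)/\lambda.$$

The initial discrepancy is $O(\alpha)$. For the map $F_0$ and the control $(0,\alpha r_*)$, the defects in (18) are

$$e_1^n=O(\alpha^3),\qquad e_2^n=O\big(\eta\alpha^4+\alpha(1-\eta\lambda)^n\big).$$

The phase lasts at most $\tau_0\alpha^{-2}$, so $\|e_1\|+\|e_2\|_1=o(1)$. Passing to $F_s$ and $c$ adds at most $C(\kappa+\|F_s-F_0\|_{C^1})$. By (19),

$$\sup|z^n-\tilde z^n|+\sup|\omega^n-\tilde\omega^n|+\|\omega^n-\tilde\omega^n\|=o(1).$$

The final value of $\tilde\omega$ is $o(1)$. This proves (20) and the bound $|z^n|\le3$.

*Step 3: the derivative.* Let $\phi=c^n\cdot F_s$. The Jacobian of step $n$ is $I-\eta H^n$, where

$$H^n=\begin{pmatrix}\omega^n\nabla^2\phi&\nabla\phi\\ \nabla\phi^T&\lambda\end{pmatrix}$$

is symmetric and bounded. Completing the square in the last variable gives, for small $\eta$,

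$$|I-\eta H^n|\le1+\eta\mu(S^n),\qquad S^n=\lambda^{-1}\nabla\phi\nabla\phi^T-\omega^n\nabla^2\phi.$$

By Step 2, both $\|\nabla\phi(z^n)-\alpha\nabla T(\tilde z^n)\|$ and $\|\nabla^2\phi(z^n)-\alpha\nabla^2T(\tilde z^n)\|$ are $o(1)$. Also $\|\alpha(1-\eta\lambda)^n\|_1=O(\alpha)$. Cauchy–Schwarz now gives

$$\|S^n-\alpha^2\nabla^2P(\tilde z^n)\|_1=o(1).$$

Hence $\eta\sum_n\mu(S^n)$ differs from the integral in (21) by $o(1)$. Including the factor $\frac12$ from the change of scale, $|D\Psi|\le2^{q+0.03}\le Q^{1.01}$. □

The next lemma excludes long plateaus.

**Lemma 5.7.** *Let $O$ be regular and $E^*<\ell_*\le L_0$. There are an open interval $I\ni\ell_*$ and a constant $H>1$ with the following property. For each fixed $\tau\ge3^q$ and all large $m$, uniformly in $\varepsilon$ and $\eta$, the event*

$$L^n\in I\ \text{ at all times in }[\tfrac12\tau\varepsilon^{-q},\,H\tau\varepsilon^{-q}]\tag{22}$$

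*has probability at most $\exp(-m^{0.98})$.*

*Proof.* By (11), the steps that are not calm occupy a total time of at most $2L_0m^{1.4}$, whereas $\varepsilon^{-q}\ge m^2/C$. If no limit state has level $\ell_*$, then for short $I$ and large $m$ no calm network has $L\in I$. The event (22) is then empty.

Otherwise let $(r_*,\ell_*)$ be the unique such limit state. By Lemma 5.2(a), Lemma 5.6 applies to $r_*$. Choose $\kappa_1>0$ with $(2+4\tau_0)\kappa_1^2\le\kappa^2/2$. By uniqueness and compactness, we can choose $I$ of length at most $\kappa_1^2$ such that, for large $m$,

$$W\text{ calm},\quad L(W)\in I\quad\Longrightarrow\quad|r-r_*|\le\kappa_1.\tag{23}$$

A large constant $C_1$ and a small constant $\theta_1$, both independent of $\tau$, will be fixed in Steps 2 and 3. Define $s,t_1,H,K,t_2$ by

$$t_1=\tau\varepsilon^{-q}=\theta_1s^{-q},\qquad H=3+\frac1{\nu\theta_1},\qquad K=\lceil\log_Qm^{3/4}\rceil,\qquad t_2=Q^{-K}s^{-q}.$$

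Then $s/\varepsilon$ is a constant at most $\frac13$, $t_2\ge m^{5/4}/C$, and $2^Ks\to0$.

Take starting steps throughout the time interval $[t_1,2t_1]$, spaced $\lceil C_1t_2/\eta\rceil$ steps apart. Their number $A$ is of order $m^{3/4}$. Each starting step defines a *schedule*: $K$ consecutive phases at scales $s,2s,\dots,2^{K-1}s$, followed by a *tail* of $\lceil C_1t_2/\eta\rceil$ steps. The tails are disjoint, and all schedules end before time $Ht_1$.

Call a schedule *clear* if its phases are steady and, on its tail, $|r^n-r_*|\le2\kappa_1$ and $\|b\|^2\le2\kappa_1^2$.

*Step 1: on the event (22), at least half of the schedules are clear.* By (11), $\|b\|^2\le2\kappa_1^2$ on every schedule. By (23), a phase that is not steady must spend a fixed positive fraction of its time in steps that are not calm. At scale $2^ks$, this time is at least $Q^{K-k}t_2/C$. Each step belongs to the phase of that scale in at most $CQ^{K-k}$ schedules. So at most $CKm^{1.4}/t_2=o(A)$ schedules contain a phase that is not steady.

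There is a calm step $n_0$ at a time in $[t_1/2,t_1]$. By (12), every later increment of $r$ is $O(\sqrt\eta)$. By (12) and Cauchy–Schwarz,

$$\sum_{n\ge n_0,\ W^n\text{ not calm}}|r^{n+1}-r^n|\le Cm^{0.7}.$$

Consider a maximal run of steps after $n_0$ that are not calm. If $|r^n-r_*|$ exceeds $2\kappa_1$ in this run before time $Ht_1$, then by (23) the run contributes at least $\kappa_1/2$ to the sum. There are at most $Cm^{0.7}$ such runs. They meet at most $Cm^{0.7}+Cm^{1.4}/t_2=o(A)$ tails.

*Step 2: growth during a tail is costly.* Take any admissible sequence and a clear schedule. Suppose that a node begins the last phase within $\kappa$ of $\mathcal B$. By (20), it begins the tail with $v\in U$, $|w|\le|v|$ and $\frac342^Ks\le|v|\le\frac542^Ks$. At the scale $s'=|v|$, its state lies in $\mathcal B$.

Every phase contained in the tail is steady. We can therefore apply Lemma 5.6 repeatedly, each time at the current scale $|v|$, until $|v|>s_0$. Each application multiplies $|v|$ by a factor in $[\frac32,\frac52]$. The durations sum to at most $Ct_2$, so these phases fit in the tail if $C_1$ is large.

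In the last of them, the scale is $s'\ge0.4s_0$, and $v$ moves by at least $s'/2$ in a time at most $\tau_0s'^{-q}$. Hence

$$\eta^{-1}\sum_n|v^{n+1}-v^n|^2\ge\gamma:=\frac{(0.4s_0)^{q+2}}{4\tau_0}.\tag{24}$$

Since $\|D\|^2\le2L_0$, at most $2L_0/\gamma$ nodes of the actual network can satisfy (24).

*Step 3: for a fixed sequence, many initial values follow a schedule.* Fix an admissible sequence with at least $A/2$ clear schedules. For a clear schedule $a$, let $G_a$ be the set of initial values at scale $s$, with $|z^0|\le3$ and $|\omega^0|\le1$, whose states lie in $\mathcal B$ at the beginning and the end of all $K$ phases.

Let $e$ maximize $P$ on the sphere, so that $e$ is interior to $U$. By Lemma 5.4(a), the linear map $z^0\mapsto z^n$ is invertible. Hence there is $z_a$, with $1/C\le|z_a|\le\sqrt2$, such that the linear iteration takes $(z_a,0)$ to a point $(e,\omega_a)$ at the start of the schedule, and $|\omega_a|\le1$. Consider the segments

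$$\beta\mapsto\beta(z_a,0)+\zeta,\qquad\beta>0,\quad|\beta^{-q}-1|\le3\theta,$$

where $\zeta\perp(z_a,0)$ and $|\zeta|\le\theta_1$.

Say that an arc *crosses* $\mathcal B$ if it lies in $\mathcal B$ and joins the faces $\rho=\pm2\theta$. By Lemma 5.4(b), the image of each segment at the start of the schedule is within $C\sqrt{\theta_1}$ of $\beta(e,\omega_a)$. For small $\theta_1$, it therefore contains a crossing arc. By (20) and $Q>2$, the image of a crossing arc under a steady phase again contains a crossing arc.

Thus each segment has a subinterval in $G_a$ whose final image crosses $\mathcal B$. The composed map has derivative at most $CQ^{1.01K}$ there, so this subinterval has length at least $Q^{-1.01K}/C$. By Fubini's theorem, $G_a$ has volume at least $m^{-0.7575}/C$.

The sets $G_a$ are disjoint. Indeed, by Step 2 a node starting in $G_a$ exceeds size $s_0$ by the end of the tail of $a$. A node following a later schedule has size at most $C2^Ks<s_0$ until then.

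At scale $s$, the initial values are uniform on a fixed cube containing $[-3,3]^{p+1}$. Hence, for large $m$,

$$\mathbb P\Big((z^0,\omega^0)\in\bigcup_aG_a\Big)\ge m^{-0.01}.\tag{25}$$

*Step 4: all sequences fall into few classes.* Put $\Delta=m^{-0.8}$. Cut the steps up to time $Ht_1$ at the endpoints of all phases of all schedules. Cut them further into cells lasting at most $\Delta s^{-q}$. This gives at most $C/\Delta$ cells, which do not depend on the residuals.

Given an admissible sequence, split each cell greedily into blocks with $\|b\|^2\le\Delta$. One step contributes at most $C/m\le\Delta/2$, so there are at most $C/\Delta$ blocks in all. At scale $2^ks$, $k<K$, each block has $\|c\|^2\le CQ^k\Delta\le1$.

Record the set of clear schedules, the number of blocks in each cell, and the signature of every block at each of the $K$ scales, rounded to precision $m^{-2}$. The number of possible records is at most

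$$\exp(C\Delta^{-1}\log^2m)\le\exp(m^{0.9}).$$

This bound does not involve $\varepsilon$ or $\eta$. For each record that occurs and has at least $A/2$ clear schedules, fix one admissible sequence as its representative.

Let an initial value belong to $G_a$ for a representative, and drive it also by another admissible sequence with the same record. Let $\delta_k$ be the distance between the two states after $k$ phases of schedule $a$, at scale $2^ks$. Lemma 5.5 gives $\delta_0\le C\Delta$. As long as $\delta_k\le\kappa$, Lemmas 5.5 and 5.6 give

$$\delta_{k+1}\le Q^{1.01}\delta_k+CQ^k\Delta.$$

By induction, $\delta_k\le C(K+1)Q^{1.01K}\Delta=o(1)$ for all $k\le K$. By Step 2, the node satisfies (24) under the second sequence as well.

*Step 5: the union bound.* The representatives are deterministic, and the initial values of the nodes are independent. By (25) and Chernoff's bound, outside an event of probability at most

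$$\exp(m^{0.9}-m^{0.99}/8)\le\exp(-m^{0.98}),$$

the set $\bigcup_aG_a$ of every representative contains at least $m^{0.99}/2$ initial nodes.

If (22) also held, then by Step 1 the actual residual sequence would share its record with a representative. By Step 4, at least $m^{0.99}/2$ actual nodes would satisfy (24). For large $m$, this contradicts Step 2. □

**Proof to (6).** Monotonicity follows from (11). It gives $|w^n|^2\le2L_0/\lambda$, and $\|D\|^2\le2L_0$ gives $D^n\to0$. □

**Proof to (7).** Apply Lemma 5.4(b) with $s=\varepsilon$. Up to time $2\theta_1\varepsilon^{-q}$, all nodes satisfy $|v_i|+|w_i|\le C\varepsilon$. The output vector then differs from $X(u+\sum_iw_iv_i)$ by $O(m\varepsilon^{d+1})=O(\varepsilon^2)$. □

**Proof to (8).** Appending nodes with zero weights does not change $r$, $L$ or $|\nabla L|$. Since $D^n\to0$, we may append a slowly increasing number of them and obtain calm networks. So every cluster point $r$ of the bounded sequence $r^n$ gives a limit state $(r,\lim L^n)$. By regularity, there is only one cluster point. □

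**Proof to (9).** We may assume $E^*+\delta\le L_0$. Cover $[E^*+\delta,L_0]$ by finitely many intervals from Lemma 5.7. Let $\delta'$ be a Lebesgue number of this cover, and let $H$ be the largest of the corresponding constants. Take an integer $N>L_0/\delta'$ and put $\tau_k=3^q(3H)^k$ for $1\le k\le N$.

The time intervals $[\frac12\tau_k\varepsilon^{-q},H\tau_k\varepsilon^{-q}]$ are disjoint, so $L$ decreases by less than $\delta'$ on one of them. If $L$ still exceeds $E^*+\delta$ at some time at least $H\tau_N\varepsilon^{-q}$, then one of a fixed finite number of events (22) occurs. Their total probability is at most $C\exp(-m^{0.98})\le\exp(-m^{0.9})$ for large $m$. Take $\tau_+=H\tau_N$. □

**Proof to Corollary 3.2.** (i) Let $r\perp\mathcal H$, and choose $v$ so that the numbers $t_j=v\cdot x^j$ are distinct. Varying the bias gives $\sum_jr_j\sigma(t_j-\beta)=0$ for all $\beta$. The fourth derivative of the $j$-th term jumps only at $\beta=t_j$, by a nonzero multiple of $r_j$. Hence $r=0$.

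(ii) Cubes of linear forms span the cubic forms. With the last coordinate fixed, these are the polynomials of degree at most three in $p-1$ variables, a space of dimension $\binom{p+2}{3}$. If $J$ does not exceed this dimension, evaluation at some $J$ points has rank $J$. It then has rank $J$ outside a proper algebraic set of inputs. □

**Proof to (10).** The proof of (11) applies unchanged to the common network.

*Step 1: a trap.* Let $y^j$ be the outputs, and let $s_j=\pm1$ be the first coordinate of $x^j$. Put $a=\frac16\sum_js_jy^j$. Projecting $r$ onto the orthogonal vectors $(s_j)$ and $(-1,2,-1,0,0,0)$ gives

$$E\ge3(a-2)^2+\tfrac1{12}(6+2y^2-y^1-y^3)^2.$$

Let $\mathcal C$ be the set where $w_i\ge0$ and $s_jv_i\cdot x^j\ge0$ for all $i,j$. On $\mathcal C$, concavity gives $2y^2\ge y^1+y^3$, so $E\ge3+3(a-2)^2$. Also $a=\sum_iw_i\bar g_i$ there, with $\bar g_i=\frac16\sum_j|g(v_i\cdot x^j)|\le1$.

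On the boundary of $\mathcal C$, some $w_i=0$ or some $\bar g_i\le\frac56$. Thus $a^2\le(m-\frac14)|w|^2$ and $L\ge\psi(m-\frac14)$, where

$$\psi(t)=3+\min_a\{3(a-2)^2+\lambda a^2/(2t)\}$$

is strictly decreasing. By (11), $L$ does not exceed $L^n$ along the segment from $W^n$ to $W^{n+1}$. So the iteration cannot leave the open set

$$\mathcal T=\operatorname{int}\mathcal C\cap\{L<\psi(m-\tfrac14)\},$$

on which $E\ge3$.

*Step 2: symmetric trajectories enter the trap.* Let $\mathcal S$ be the subspace where $u_0=0$ and $v_i=(\beta_i,0,0,0,0)$. On it, $a=\sum_iw_ig(\beta_i)$ and $X^Tr=(6(a-2),0,0,0,0)$. Hence $\mathcal S$ is invariant, and one step is

$$w_i^+=(1-\eta\lambda)w_i+6\eta(2-a)g(\beta_i),\qquad\beta_i^+=\beta_i+6\eta(2-a)w_ig'(\beta_i).$$

Suppose that $L\le L_0$, all $w_i,\beta_i>0$, and $a<2$. Then $a^+\le a+6\eta(2-a)(m+|w|^2)<2$ for small $\eta_0$, so these conditions persist.

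Thus $g(\beta_i)$ increases to a limit $\gamma_i\in(0,1]$. Since $\nabla L\to0$, $w$ tends to the minimizer of $3(\gamma\cdot w-2)^2+\frac\lambda2|w|^2$. This minimizer has positive entries and satisfies $\gamma\cdot w<2$. The $\beta_i$-gradient then forces $g'(\beta_i)\to0$, so $\gamma_i=1$. Therefore $L^n\to\psi(m)$, and the trajectory enters $\mathcal T$.

*Step 3: small initial weights approach such a trajectory.* The origin is a critical point, and the quadratic part of $L$ there is

$$3u_0^2+\sum_i\big(\tfrac\lambda2w_i^2-12w_iv_{i,1}\big).$$

The linearized iteration is symmetric. It has one eigenvalue $\mu>1$, of multiplicity $m$, and its other eigenvalues lie in $[0,1]$. Each node contributes one eigenvector for $\mu$, which lies in $\mathcal S$ and has $w_i,\beta_i>0$. Let $\Pi$ be the orthogonal projection onto their span.

Write $W^0=\varepsilon\xi$ and fix $\xi$. Almost surely, all $m$ coefficients of $\Pi\xi$ are nonzero. By the symmetries $(v_i,w_i)\mapsto(-v_i,-w_i)$, we may take them positive. For a small fixed $\delta_0>0$, let $n$ be the last step with $\varepsilon\mu^n\le\delta_0$. Near the origin,

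$$\begin{aligned}|W^{k+1}|&\le(\mu+C|W^k|)|W^k|,\\ \operatorname{dist}(W^{k+1},\mathcal S)&\le(1+C|W^k|)\operatorname{dist}(W^k,\mathcal S).\end{aligned}$$

The second inequality uses the invariance of $\mathcal S$, and constants may now depend on $m$ and $\eta$. Induction gives $|W^k|\le C\varepsilon\mu^k$ for $k\le n$. Summing the quadratic remainders, we obtain

$$W^n=\varepsilon\mu^n\Pi\xi+O(\varepsilon+\delta_0^2),\qquad\operatorname{dist}(W^n,\mathcal S)=O(\varepsilon).$$

Since $\varepsilon\mu^n>\delta_0/\mu$, for small $\delta_0$ every cluster point of $W^n$ as $\varepsilon\to0$ satisfies the hypotheses of Step 2. Its trajectory enters the open set $\mathcal T$ in finitely many steps, and so do all nearby trajectories. Hence, for almost every $\xi$, the iteration enters $\mathcal T$ for all sufficiently small $\varepsilon$. Dominated convergence gives (10). □
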